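# On the Memory Needed for Decentralized Minimax Control with Nested Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much memory deterministic controllers must keep in finite decentralized minimax problems with nested subsystems. For a terminal cost, we determine exactly the worst-case number of memory states of each subsystem, in terms of the numbers of system states and subsystems. For bounded integer stage costs, the growth with the horizon $T$ is governed by the number $b$ of subsystems that do not observe the stage cost. With the numbers of states and subsystems fixed, optimal control takes $O(1)$ bits if $b=0$ and $O(\log T)$ bits if $b=1$, and can take $\Omega(T)$ bits if $b\ge2$. Accepting a loss of $\epsilon T$ moves this threshold by exactly one subsystem. If $b\le 2$, then $(\epsilon^{-1}\log T)^{O(1)}$ bits suffice. If $b=3$ and $\epsilon$ is a small constant, there are time-varying systems of fixed size that need $T^{1-O(\epsilon)}$ bits for infinitely many $T$.

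## I. Introduction

In hierarchical organizations and chains of vehicles, data often travel in only one direction. The decision makers then have nested information, and each must anticipate the actions of those who know more. A strategy for such a system can be used over a long horizon only if every decision maker can compress its history. This paper asks how far that compression can go under a worst-case criterion.

For one controller and a terminal cost, the set of feasible states is a sufficient statistic [2]. This result was extended to partial history sharing in [3]. Dave, Venkatesh and Malikopoulos [1, Theorem 4] proved that, among $N$ nested subsystems, subsystem $n$ can act on a tuple $\Pi_t^{n:N}$ of iterated feasible sets, whose domain does not grow with time. They give no lower bounds. For additive costs their domains grow, and they leave the search for a better statistic to future work. Later papers treat additive costs for a single controller, through the maximal accrued cost of each state [4] or by exploiting observable costs [5].

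Related results concern games with qualitative goals. Hierarchical information permits finite-state winning strategies, with nonelementary complexity [6]–[8], and knowledge states can be identified up to homomorphic equivalence [9]. For a single player, antichains compress knowledge sets [10] and give the exact memory of safety objectives [11]. To our knowledge, these works give neither the exact memory of a nested team nor its growth under additive costs.

Our first contribution replaces the domains in [1, Theorem 4] by the smallest ones that are valid for all systems with a given number of states (Theorem 1). Our main contribution is the classification for additive costs in Table I (Theorems 2–5). It shows that time-invariant domains are impossible in general. It also shows that near-optimal control with polylogarithmic memory can be guaranteed precisely when at most two subsystems do not observe the cost.

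**Table I.** Worst-case bits of memory. Here $N$, the stage costs and the sizes of all sets are bounded by sufficiently large constants, dynamics may vary with time, and $\epsilon$ is a small constant.

| Subsystems not observing the cost | Optimal | Loss at most $\epsilon T$ |
|---|---|---|
| $0$ | $O(1)$ | $O(1)$ |
| $1$ | $\Theta(\log T)$ | $\Theta(\log T)$ |
| $2$ | $\Theta(T)$ | $(\log T)^{\Theta(1)}$ |
| $3$ or more | $\Theta(T)$ | at least $T^{1-O(\epsilon)}$ for infinitely many $T$ |

Our pruning argument builds on the ideas of [9]–[11], and the upper bounds of Theorems 1 and 2 are essentially known for $N=1$. The proof of Theorem 4 combines a factorization in the style of Simon [12], a tool applied to tropical matrices in [13], with a betting argument in the spirit of Blackwell [14]. The hidden checks in Theorem 5 follow an idea of [6].

The paper is organized as follows. Section II states the problem, and Section III shows how to prune a strategy. Section IV contains the main results, and Section V concludes. Appendix A proves the main lemma behind Theorem 4.

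## II. Problem Formulation

There are $N$ subsystems, and all variables take values in finite sets. The state starts anywhere in $\mathcal X_0$. For $t=0,\dots,T-1$,
$$X_{t+1}=f_t(X_t,U_t,W_t),\qquad Z^n_{t+1}=h^n_t(X_t,U_t,W_t),\tag{1}$$
where $U_t=(U^1_t,\dots,U^N_t)$ and the disturbance $W_t\in\mathcal W_t$ is arbitrary. Subsystem $n$ knows the history $H^n_t:=Z^{n:N}_{1:t}$ and selects $U^n_t=g^n_t(H^n_t)$. Thus subsystem $1$ is the best informed. The criterion is
$$\mathcal J(\boldsymbol g):=\max_{X_0,W_{0:T-1}}\Big[\sum_{t=0}^{T-1}c_t(X_t,U_t,W_t)+c_T(X_T)\Big].$$
The stage costs lie in $\{0,\dots,C\}$, where $C\ge1$, and the terminal cost is real. We write $\mathcal J^*$ for the minimum and call $\mathcal J(\boldsymbol g)-\mathcal J^*$ the *loss* of $\boldsymbol g$.

**Definition 1.** A *controller* for subsystem $n$ has a memory $M^n_t\in\mathcal M^n_t$, with $M^n_0$ fixed, and maps such that
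$$U^n_t=\gamma^n_t(M^n_t),\qquad M^n_{t+1}=\mu^n_t(M^n_t,Z^{n:N}_{t+1}).$$
It uses $\max_t\log_2|\mathcal M^n_t|$ *bits*.

**Definition 2.** Subsystem $n$ *observes the cost* if, for all $t<T$, the stage cost at time $t$ is a function of $Z^{n:N}_{t+1}$. Otherwise it is *blind*. The blind subsystems are the last $b$, for some $0\le b\le N$.

**Problem 1.** Find the memory needed to attain a given loss.

**Remark 1.** By [1, Lemmas 1 and 2], the model of [1] reduces to (1), with its augmented state $\hat X_t$ as the state and its partial actions as the actions. The main theorem of [1] provides controllers with $M^n_t=\Pi^{n:N}_t$. Each of our upper bounds therefore gives strategies $U^{k,n}_t=g^{k,n}_t(Y^{k,n}_t,L^{k,n}_t,M^n_t)$ for the individual agents of that model. Conversely, appending the latest observations to the state turns (1) into a system of [1] with one agent per subsystem.

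**Remark 2.** We may add subsystems without actions at the front, where they are shown the cost, or at the end, where they see nothing. Hence a lower bound for given values of $b$ and $N-b$ also holds for larger values.

## III. Strategies with Pruned Histories

In this section, we fix a strategy $\boldsymbol g$ and discard every history that is dominated by another.

For each $t$, form a tree with a root at level $N+1$. Its nodes at level $n\in\{1,\dots,N\}$ are the values of $H^n_t$ that occur under $\boldsymbol g$. The parent of a node is obtained by deleting $Z^n_{1:t}$. The leaves, at level $0$, are the triples $(h^1,x,a)$ of history, state and accrued cost that occur together. The parent of such a leaf is $h^1$.

For two leaves, write $v\preceq v'$ if their states are equal and the accrued cost of $v$ is at most that of $v'$. For two nodes at a higher level, write $v\preceq v'$ if every child of $v$ is $\preceq$ some child of $v'$. This defines a preorder on each level.

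We *retain* the root. For each retained node at level at least $2$, we retain one child from each maximal equivalence class of its children.

**Lemma 1.** *There are controllers with worst-case cost at most $\mathcal J(\boldsymbol g)$ for which $\mathcal M^n_t$ is the set of retained nodes at level $n$ and time $t$.*

*Proof.* We map each node $v$ above level $0$ to a retained node $\rho_t(v)\succeq v$, starting with the root. If $w$ is a child of $v$, then $w$ is dominated by a child of $\rho_t(v)$, and hence by a retained child. Let $\rho_t(w)$ be such a retained child. Then $\rho_t$ commutes with taking parents. Define
$$U^n_t=g^n_t(M^n_t),\qquad M^n_{t+1}=\rho_{t+1}\big((M^n_t,Z^{n:N}_{t+1})\big).$$

We claim that $M^1_t,\dots,M^N_t$ lie on one branch, and that there is a leaf $(M^1_t,X_t,a)$ with $a$ at least the true accrued cost. This holds at $t=0$. If it holds at $t$, the controllers take the same actions as $\boldsymbol g$ takes on a trajectory ending at that leaf. Extending this trajectory by the true $W_t$ gives the leaf $((M^1_t,Z^{1:N}_{t+1}),X_{t+1},a+c_t)$. Thus the updates are defined, and applying $\rho_{t+1}$ preserves the claim. At $t=T$, the claim gives the cost bound. ∎

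To count retained nodes, let $P_0(d)$ be a set of $d$ incomparable elements. Let $P_{n+1}(d)$ be the set of nonempty down-closed subsets of $P_n(d)$, ordered by inclusion. We omit $d$ when it is clear, and identify $\mathcal X_t$ with $P_0(|\mathcal X_t|)$. The *type* $\tau(v)$ of a leaf is its state. The type of a node at level $n\ge1$ is the down-set in $P_n$ generated by the types of its children.

**Lemma 2.** *Suppose that all leaves below each node $v$ at level $n$ have the same accrued cost $a(v)$. Then, at this level, $v\preceq v'$ if and only if $\tau(v)\le\tau(v')$ and $a(v)\le a(v')$. In particular, retained siblings at this level have distinct types.*

*Proof.* At level $0$ this is the definition. The hypothesis passes to lower levels, and $\tau(v)\subseteq\tau(v')$ says that the type of each child of $v$ lies below the type of a child of $v'$. Induction gives the equivalence. Nodes of equal type are therefore comparable, whereas retained siblings are not. ∎

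## IV. Main Results

### A. Exact Memory for a Terminal Cost

Given $p^{N+1}\in P_{N+1}(d)$, a *flag* is a tuple $(p^n,\dots,p^N)$ in which each $p^i$ is a maximal element of $p^{i+1}$. Let $F_{n,N}(d)$ be the largest number of flags over all $p^{N+1}$.

**Theorem 1.** *If the stage costs vanish, there are optimal controllers with*
$$|\mathcal M^n_t|\le F_{n,N}(|\mathcal X_t|)\quad\text{for all } n,t.$$
*For all $d$ and $n\le N$, there is a terminal cost problem with $|\mathcal X_1|=d$, and with action and observation sets depending on $d$ and $N$, in which all optimal controllers have $|\mathcal M^n_1|\ge F_{n,N}(d)$.*

*Proof.* Prune an optimal strategy. By Lemma 2, the retained children of $v$ correspond to the maximal elements of $\tau(v)$. So the retained nodes at level $n$ correspond to the flags of the type of the root, and Lemma 1 gives the upper bound.

For the lower bound, fix a maximizing $p^{N+1}$ and let $T=2$. The initial state is any chain $p^0\in p^1\in\dots\in p^N\in p^{N+1}$. Set $Z^i_1=p^i$ and $X_1=p^0$. At time $1$, subsystem $i$ announces a tuple $(u^i,\dots,u^N)\in P_i\times\dots\times P_N$. The terminal cost is $0$ if the tuples agree on their common coordinates and
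$$p^0\in u^1\in\dots\in u^N\in p^{N+1},$$
and is $1$ otherwise. Truthful announcements give cost $0$.

Under any strategy of cost $0$,
$$u^i\supseteq p^i,\qquad i=1,\dots,N.\tag{2}$$
Indeed, $u^1$ does not depend on $p^0$, so it contains every $p^0\in p^1$. Likewise, $u^{i+1}$ does not depend on $p^i$. For each $p^i\in p^{i+1}$ it contains some $u^i\supseteq p^i$, and hence it contains $p^i$.

Now let $(p^n,\dots,p^N)$ be a flag. By (2) and maximality, $u^N=p^N$. Then $u^{N-1}\in p^N$ gives $u^{N-1}=p^{N-1}$, and so on down to $n$. Subsystem $n$ must therefore announce the flag itself, so distinct flags need distinct memory values. ∎

**Remark 3.** The domains in [1] are $N$-fold iterated power sets, whereas $F_{n,N}(2)=2$ for every $N$. Indeed, $P_i(2)$ consists of two minimal elements below a chain, so the flags branch at most once. For $N=2$, the statistic of [1] records a family of subsets, which can take about $2^d$ bits. Down-sets of equal size are incomparable, so $2^{-d}|P_2|\le F_{n,2}(d)\le2^d|P_2|$. Kleitman [15] proved that $\log_2|P_2|\sim\binom d{\lfloor d/2\rfloor}$, which is therefore the asymptotic number of bits required.

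### B. Analysis for at Most One Blind Subsystem

**Theorem 2.** *In (a) and (b), let $P_i=P_i(|\mathcal X_t|)$ and $\nu=|P_{N-1}|$.*

*(a) If $b=0$, there are optimal controllers with $|\mathcal M^n_t|\le\prod_{i=n}^N|P_i|$ for all $n,t$.*

*(b) If $b\le1$, there are optimal controllers with $|\mathcal M^n_t|\le(Ct+2)^{\nu-1}\prod_{i=n}^{N-1}|P_i|$ for all $n,t$.*

*(c) This exponent is sharp. For all $d\ge2$, $N$ and $m$, there is a problem with $b=1$, $T=2m$ and $|\mathcal X_m|=d$ in which optimality requires $|\mathcal M^N_m|\ge\binom{m+\nu-1}{\nu-1}$, where $\nu=|P_{N-1}(d)|$. The sizes of its sets and $C$ do not depend on $m$. For $N=1$ and $d=2$, even a loss of at most $m/3$ requires $\Omega(m)$ memory states at some time.*

*Proof.* Prune an optimal strategy. Lemma 2 applies at level $0$ and at every level that observes the cost. This proves (a).

For (b), consider a node $v$ at level $N$. For $p\in P_{N-1}$, let $\phi_v(p)\in\{-\infty,0,\dots,Ct\}$ be the largest accrued cost of a child of type $p$. If $\phi_v\le\phi_{v'}$, then $v\preceq v'$. So the vectors of distinct retained nodes are incomparable, and they remain distinct when one fixed coordinate is deleted. There are thus at most $(Ct+2)^{\nu-1}$ of them. Lemma 2 bounds the branching below them.

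For (c), let $Q=P_{N-1}(d)$. For $z,p\in Q$, define
$$e(z,p):=|\{p'\in Q:p'>p\}|+\mathbf 1\{z=p\}.$$
This lies in $\{0,\dots,\nu\}$ and is nonincreasing in $p$.

During the first $m$ steps, the state is a constant $p^0\in P_0$. At each step the disturbance selects $z\in Q$ and a chain $p^0\in\dots\in p^{N-1}$. The observations are $Z^N=z$ and $Z^i=p^i$ for $i<N$, and the cost is $e(z,p^{N-1})$.

At each of the last $m$ steps, subsystem $i<N$ selects $u^i\in P_i$ and subsystem $N$ selects $u^N\in Q$. With $u^0:=p^0$, the cost is $\nu-e(u^N,u^{N-1})$. If $N\ge2$, this cost is shown to subsystem $N-1$, which could already compute it. There are no other observations. Any violation of $u^0\in\dots\in u^{N-1}$ is recorded in the state and incurs a terminal cost $\nu m+1$.

Replaying the first half gives cost $\nu m$, so an optimal strategy commits no violation. Fix the sequence $z_{1:m}$. It determines the sequence $u^N_{1:m}$ played in the second half. Let the disturbance repeat a single chain ending at $p\in Q$. The argument for (2) gives $u^{N-1}\ge p$ at every step, so the total cost is at least
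$$\nu m+|\{j:z_j=p\}|-|\{j:u^N_j=p\}|.$$
This holds for every $p$, and both counts sum to $m$ over $p$. Hence the counts agree, and $M^N_m$ determines the histogram of $z_{1:m}$. This gives the binomial bound.

For $N=1$ and $d=2$, the loss is the largest error in this count. Wang [16, Theorem 1.4] proved that a deterministic machine with a clock needs $\Omega(m)$ states to count the ones among $m$ bits, in one pass, within error $m/3$. ∎

### C. Analysis for Two Blind Subsystems

With a second blind subsystem, optimality can require storing the whole history.

**Theorem 3.** *For each $T=2m$, there is a problem with $N=b=2$, five states, binary actions and observations, and $C=2$, with the following property. For every integer $L\ge1$, a loss below $L/2$ requires $\lfloor m/L\rfloor$ bits at subsystem $2$.*

*Proof.* The states are $0$ and the pairs $(\sigma,j)\in\{\pm1\}\times\{0,1\}$. We set $X_0=0$ and $c_T=0$. A step ending in state $0$ costs $1$.

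In each of the first $m$ steps, the disturbance selects a bit $z=Z^2$, and it may move the state from $0$ to any pair. The observation $Z^1$ tells whether the new state is $0$. A step ending in $(\sigma,j)$ costs $1+\sigma\mathbf 1\{z=j\}$.

In the last $m$ steps nothing is observed. Subsystem $2$ selects a bit $u$, and subsystem $1$ may reset the state to $0$. A step ending in $(\sigma,j)$ costs $1-\sigma\mathbf 1\{u=j\}$.

Let $\pi(\cdot)\in\mathbb Z^2$ count the zeros and ones of a word. After maximizing over $(\sigma,j)$, the cost is $T+\|\pi(z')-\pi(u')\|_\infty$. Here $z'$ is a suffix of $z_{1:m}$ selected by the disturbance, and $u'$ is a prefix of $u_{1:m}$ selected by subsystem $1$. Playing $z_{1:m}$ in reverse shows that $\mathcal J^*=T$.

Consider the words made of a fixed prefix followed by $\lfloor m/L\rfloor$ constant blocks of length $L$. Suppose that two of them give the same $M^2_m$, and hence the same $u_{1:m}$. Their suffixes from the last differing block have counts $v+(L,0)$ and $v+(0,L)$ for some $v$. Two vectors at distance less than $L/2$ from these, respectively, are incomparable. But the counts of any two prefixes of $u_{1:m}$ are comparable. So the loss is at least $L/2$. ∎

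A small loss per step reduces this requirement exponentially.

**Theorem 4.** *For all $d$ and $N$ there is a constant $\alpha$ with the following property. If $|\mathcal X_t|\le d$ for all $t$, $b\le2$ and $0<\epsilon\le1$, there are controllers with loss at most $\epsilon CT$, each using at most*
$$\big(\epsilon^{-1}\log_2(4CT)\big)^{\alpha}$$
*bits. The bound does not depend on the action, observation or disturbance sets.*

We need two lemmas. For $N\ge2$, define the *merged system* by deleting subsystem $1$ and letting subsystem $2$ also select a prescription $\Gamma_t:\mathcal X_t\to\mathcal U^1_t$, with $U^1_t=\Gamma_t(X_t)$. This is the prescription approach used in [1].

**Lemma 3.** *For arbitrary real stage costs, merging does not increase the optimal cost.*

*Proof.* Fix $\boldsymbol g^{2:N}$. Then $(X_t,H^2_t)$ is the state of a minimax problem with additive cost and control $U^1_t$. Backward induction gives a feedback law in this state that is at least as good as every causal law. For each value of $H^2_t$, this law is a prescription. ∎

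Next, we consider $d\times d$ matrices over $\mathbb Z_{\ge0}\cup\{-\infty\}$, with the product $(AB)(x,x'')=\max_{x'}[A(x,x')+B(x',x'')]$. The *support* of a matrix is the set of positions of its finite entries. Inequalities and the addition of scalars are entrywise.

**Definition 3.** An *audit* is a finite-state machine with a clock. It reads a word of $L\le T$ matrices with finite entries at most $C$, one letter per step, and is told which letter is last. With each letter it reads a *report* and a *bet* from finite sets, and it makes a real *payment*. Its final state contains a matrix $\tilde A$. We write $A$ for the product of the word and $\Phi$ for the total payment.

In the rest of this subsection and in Appendix A, $\Lambda:=\log_2(4CT)$, and constants in $O(\cdot)$ depend only on $d$ and $N$.

**Lemma 4.** *For $0<\epsilon\le1$, there is an audit with $(\Lambda/\epsilon)^{O(1)}$ states whose state determines the support of the product read so far. Its payments are multiples of $1/K$ of magnitude $O(CT)$, for an integer $K=O(\epsilon^{-3})$. Moreover:*

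*(i) Some rule selects each report from the letters read so far, so that $\tilde A+\Phi\le A+\epsilon CL$ for all words and bets.*

*(ii) Some rule with $(\Lambda/\epsilon)^{O(1)}$ bits of memory selects each bet from the letters read so far and the earlier reports, so that $A\le\tilde A+\Phi+\epsilon CL$ for all words and reports.*

The proof is in Appendix A. The audit has too few states to count. It accepts reported counts instead, and the bets charge for any understatement.

*Proof of Theorem 4.* Theorem 2 covers $N=1$. Let $N=2$, and regard all state sets as subsets of $\{1,\dots,d\}$. Given actions $u$ and observations $z$ at step $t$, let $A_t(x,x')$ be the largest cost of a transition from $x$ to $x'$ that produces $z$, or $-\infty$ if there is none. Under any strategy, the worst cost compatible with an observation sequence is
$$\operatorname{val}(A):=\max_{x\in\mathcal X_0,\;x'\in\mathcal X_T}[A(x,x')+c_T(x')],\qquad A=A_0\cdots A_{T-1}.$$

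Construct a new system whose state is that of the audit. Its disturbance selects a bet and a feasible observation $z$, where feasibility is decided from the stored support. Subsystem $1$ selects its original action together with a map from $z$ to a report. The stage cost is the payment, and the terminal cost is $\operatorname{val}(\tilde A)$.

By Lemma 4(i) and Lemma 3, the merged version of this system has optimal cost at most $\mathcal J^*+\epsilon CT$. It has one subsystem and $(\Lambda/\epsilon)^{O(1)}$ states. After scaling and shifting, its stage costs are integers in $[0,O(KCT)]$. By Theorem 2(b), it has an optimal controller with $(\Lambda/\epsilon)^{O(1)}$ bits.

In the true system, subsystem $2$ runs this controller. Subsystem $1$ runs a copy of it, the audit, and the betting rule of Lemma 4(ii). It applies each prescription to the current audit state. Every true trajectory then induces a trajectory of the merged system, and its cost is at most
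$$\operatorname{val}(A)\le\operatorname{val}(\tilde A)+\Phi+\epsilon CT\le\mathcal J^*+2\epsilon CT.$$
Halving $\epsilon$ proves the case $N=2$.

If $N\ge3$, subsystem $1$ observes the cost. Replace the state by the set $S_t$ of states compatible with all past actions and observations. The disturbance now selects a feasible observation, which determines the stage cost and, together with $S_t$ and $U_t$, the set $S_{t+1}$. The terminal cost is $\max_{x\in S_T}c_T(x)$. Every strategy keeps its worst-case cost.

The merged system has $N-1$ subsystems, at most $2^d$ states, and at most two blind subsystems. Apply Lemma 3 and induction on $N$. Subsystem $1$ implements the prescriptions by storing $S_t$ and copies of the other controllers. ∎

### D. Analysis for Three Blind Subsystems

We now show that the condition $b\le2$ in Theorem 4 cannot be relaxed.

**Theorem 5.** *For every integer $q\ge1$ and infinitely many $T$, there is a time-varying problem with $N=b=3$ and $C=2$ in which a loss below $T/(768q)$ requires at least*
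$$\frac12\Big(\frac{T}{3072\,q^2\log_2T}\Big)^{q/(q+1)}$$
*bits at subsystem $3$, whatever memory the others use. The sizes of all its sets are bounded by an absolute constant.*

In the example, a hidden charge accumulates for some time and must then be refunded for an equal time. This forces subsystem $1$ to signal the duration approximately. The $\Theta(\log T)$ distinguishable durations then act as extra hidden states in a memory test.

*Proof.* Take an integer $k$ with $2^k\ge2q$, and set
$$\kappa=qk,\qquad B=q2^{k+1},\qquad R=2^{\kappa-1},\qquad\mathcal S=\{0,\dots,1023\}.$$
A *round* consists of $512\kappa$ steps, called *slots* and numbered from $0$. A *period* consists of $2R$ rounds, so it has $m=512\kappa2^\kappa$ steps. There are $3B$ periods, and $T=3072q^2k2^{(q+1)k}$. Since $k\le\log_2T$, it suffices to prove that $R$ bits are needed.

*Step 1) The system.* At each step the disturbance freely selects $Z^2\in\{0,1\}$ and $Z^3\in\mathcal S\cup\{\star\}$. We call this sequence of pairs the *input*. The actions $U^1$ and $U^2$ are bits, and $U^3$ consists of a symbol in $\mathcal S$ and a stop bit.

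Each period has a *mode*: idle, load, test or refund. The observation $Z^1$ is the mode of the next step. There is also an unobserved sign $\sigma=\pm1$. A step costs $1+\sigma$ in load mode, $1-\sigma$ in refund mode, and $1$ otherwise. There is no terminal cost. The rules are as follows.

1. The first period is idle. A trajectory is *free* after an idle period, a failed test or a stopped refund. The disturbance then chooses between idle and load, with a new sign. After a load period it chooses between load and test. Load is available only in periods $p<B$.

2. In each round of a test, the *selected slot* is the first with $U^1=1$. The *marked round* is the first of rounds $1,\dots,R$ whose last slot has $Z^2=1$. The *picked round* is the first of rounds $R+1,\dots,2R$ whose last slot has $U^2=1$. In all three cases, the default is the last possibility.

3. A test is passed if $Z^3$ in the selected slot of the marked round, with $\star$ read as $0$, equals the symbol of $U^3$ in the selected slot of the picked round. A passed test is followed by refund periods until the refund is stopped.

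4. A *switch* is off when a test begins. Each $\star$ turns it on if it arrives in a selected slot, and off otherwise.

5. In the last step of a refund period, the stop bit of $U^3$ decides whether to stop if the switch is on, and $U^1$ decides otherwise. The switch is read before its update in that step. If $\sigma=-1$, the disturbance may also stop the refund.

Given the clock, the state needs only the mode, two symbols and a bounded number of bits. All three subsystems are blind.

*Step 2) An upper bound on $\mathcal J^*$.* Let $\ell_i=\lceil2^{i/(256q)}\rceil$. After $s$ load periods, subsystem $1$ always selects slot $i=\lfloor256q\log_2s\rfloor$, which exists because $s<B\le4^k$. Then $0\le s-\ell_i\le s/(256q)$. Subsystem $3$ replays the first half of each period in the second half, and subsystem $2$ picks the copy of the marked round. Hence every test is passed.

Subsystem $1$ signals a stop after $s$ refund periods. Subsystem $3$ signals a stop at the end of period $p+\ell_i$ if the latest $\star$ arrived in a slot numbered $i$ of period $p$. A refund thus lasts $\ell_i$ or $s$ periods if $\sigma=1$, and at most $s$ periods if $\sigma=-1$. All refunds end within the horizon, and fewer than $B$ periods are loaded in total. Therefore,
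$$\mathcal J^*\le T+\frac{mB}{256q}.\tag{3}$$

*Step 3) A local gain.* Fix controllers with $|\mathcal M^3_t|<2^R$ for all $t$. Let $\eta=1/(8q)$ and
$$\mathcal L=\{(q+i)2^l:0\le i<q,\ 0\le l<k\}.$$
These $\kappa$ durations are less than $B/2$, and consecutive ones have ratio at least $1+4\eta$. So the windows $I_s=((1-\eta)s,(1+\eta)s)$, $s\in\mathcal L$, are disjoint.

Given an input through period $p$, let $G(p)$ be the maximum of $(\text{accrued cost}-pm)/m$ over the trajectories with that input that are free after period $p$. A free trajectory can stay idle, so $G$ is nondecreasing. Also $G(1)=0$.

We claim that, for $B/2<p\le B$, every input through period $p-1$ has an extension satisfying
$$G(p')\ge G(p-1-s)+\eta s\quad\text{for some }s\in\mathcal L\text{ and }p\le p'\le p+2s.\tag{4}$$

For each $s\in\mathcal L$, let *candidate $s$* follow a trajectory attaining $G(p-1-s)$, load for $s$ periods, and be tested in period $p$. No action in the test depends on its sign.

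For a slot in period $p$, suppose that subsystem $3$ receives $\star$ there and zeros afterwards. Let $\theta$ be the least $i\ge1$ such that it would signal a stop at the end of period $p+i$, with $\theta=\infty$ if there is none. This number depends only on the time and on the memory of subsystem $3$ at the start of the slot. There are three cases.

*Case 1: Some input in period $p$ makes some candidate $s$ fail.* With $\sigma=1$, this gives (4) with $p'=p$.

*Case 2: No candidate can fail, but for some input without $\star$ in period $p$, some candidate $s$ selects a slot with $\theta\notin I_s$.* Send $\star$ in that slot and zeros afterwards. The selection precedes the observation, so the switch turns on and stays on. If $\theta\le(1-\eta)s$, take $\sigma=1$ and $p'=p+\theta$. If $\theta\ge(1+\eta)s$, take $\sigma=-1$ and stop the refund after $\lceil(1+\eta)s\rceil\le2s$ periods. Either choice gives (4).

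*Case 3: Neither holds.* We derive a contradiction. Take any list $w_1,\dots,w_R\in\mathcal S^{\mathcal L}$. In round $r\le R$, send $w_r(s)$ in every slot with $\theta\in I_s$, and send $0$ in all remaining slots of the period. Let $\mu$ be the memory of subsystem $3$ in the middle of the period. It determines the symbols of $U^3$ and the values of $\theta$ throughout the second half.

For a round in the second half, let $\mathcal S_s$ be the set of symbols played in slots with $\theta\in I_s$. Since $\sum_s|\mathcal S_s|\le512\kappa$, the box $\prod_s\mathcal S_s$ has at most $512^\kappa$ elements. The union of the $R$ boxes therefore contains at most half of $\mathcal S^{\mathcal L}$, and it depends only on $\mu$.

Now use $Z^2$ to mark round $r$, which does not affect subsystem $3$. The picked round is the same for all candidates, because subsystem $2$ sees only the input. Candidate $s$ records $w_r(s)$, selects a slot with $\theta\in I_s$ in the picked round, and passes. Hence $w_r$ lies in the box of that round. This holds for every $r$, so each $\mu$ arises from at most a fraction $2^{-R}$ of all lists. This contradicts $|\mathcal M^3_t|<2^R$ and proves (4).

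*Step 4) Adding the gains.* Apply (4) at $p=B/2+1$, then at $p'+1$, and so on until period $B$ is covered. Complete the input with zeros. The intervals $(p-1-s,p']$ cover $(B/2,B]$. Each has length at most $4s$, so $G$ increases over it by at least $\eta/4$ times its length.

In a minimal subcover, no point lies in three intervals. Therefore $2G(3B)\ge(\eta/4)(B/2)$, and the worst-case cost is at least $T+mB/(128q)$. By (3), the loss is at least $mB/(256q)=T/(768q)$. ∎

## V. Conclusion

We determined the exact worst-case memory of nested minimax controllers with a terminal cost. For additive costs, logarithmic memory suffices for optimality with one blind subsystem, and polylogarithmic memory suffices for near-optimality with two. Each statement fails with one more blind subsystem.

Our bounds concern the memory used during operation, not the time needed to compute the controllers. The exponent $\alpha$ in Theorem 4 is large, and we do not know its best value. The lower bounds use time-varying dynamics, and it would be useful to have versions of them for time-invariant systems.

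## Appendix A – Proof of Lemma 4

Fix an integer $K\ge2$ and let $\xi=\sqrt{(\ln K)/K}$. A *float* is a nonnegative integer with at most $s$ significant binary digits, where $s$ is the least integer with $\delta:=2^{1-s}\le1/(K^2\Lambda)$. Let $\operatorname{fl}$ round down to a float, entrywise, and fix $-\infty$. Its relative error is at most $\delta$. There are $O(K^2\Lambda^2)$ floats of size $O(CT)$.

For $S\subseteq\{1,\dots,d\}$, let $SB$ be the set of $x'$ such that $B(x,x')$ is finite for some $x\in S$. Let $\operatorname{im}B$ be the collection of all sets $SB$, and call $|\operatorname{im}B|\le2^d$ the *rank* of $B$. The rank of a product is at most that of each factor. An *$r$-word* is a nonempty word whose nonempty proper prefixes all have products of rank at least $r$.

For $r=2^d+1,\dots,1$, we construct an audit $\mathsf V_r$ for $r$-words, which may start at any clock time. With $D_r=9^{2^d+1-r}C$, it will have the following properties.

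- (a) For all reports and bets, $\tilde A$ has the support of $A$, and its finite entries are integers in $[0,D_rL]$.
- (b) Under the reporting rule, $\tilde A\le A$ and $\Phi\le O(\xi CL)$.
- (c) Under the betting rule, $A\le\tilde A+\Phi+O(\xi CL)$.

Every word is a $1$-word, so a suitable $K=O(\epsilon^{-3})$ then gives (i) and (ii). A $(2^d+1)$-word is a single letter, which $\mathsf V_{2^d+1}$ returns at once with no payment. Assume that $\mathsf V_{r+1}$ is given, and write $D=D_{r+1}$.

*Step 1) Pieces.* Cut an $r$-word into *pieces*, ending each as soon as its product has rank at most $r$ or the word ends. Let $B_1,\dots,B_k$ be their products. Each piece is an $(r+1)$-word, so a fresh copy of $\mathsf V_{r+1}$ can process it and return $\tilde B_i$. The payments of these copies are included in $\Phi$.

For $i\le j<k$, the product $B_i\cdots B_j$ has rank exactly $r$, because it has $B_i$ as a factor and is itself a factor of a proper prefix. Consequently,
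$$\operatorname{im}(B_i\cdots B_j)=\operatorname{im}B_j,\quad\text{and }B_{i+1}\cdots B_j\text{ acts injectively on }\operatorname{im}B_i.\tag{5}$$

*Step 2) Lanes.* For $i<k$ and $S\subseteq\{1,\dots,d\}$, say that $x$ is *in lane $S$ at piece $i$* if
$$\{x\}B_i=SB_1\cdots B_i.$$
The rows of $B_i$ in one lane all have the same support.

Consider a path $x_0,\dots,x_k$ with every $B_i(x_{i-1},x_i)$ finite. We claim that $\{1,\dots,k-1\}$ splits into at most $d$ intervals, assigned distinct lanes, such that $x_{i-1}$ is in the assigned lane at each piece $i$.

Indeed, the sets $Y_i=\{x_{i-1}\}B_i\cdots B_{k-1}$ are nonempty and decreasing, so they are constant on at most $d$ intervals. By (5), $Y_i=SB_1\cdots B_{k-1}$ for some $S$ that depends only on $Y_i$. The sets $\{x_{i-1}\}B_i$ and $SB_1\cdots B_i$ both lie in $\operatorname{im}B_i$ and have the same image under $B_{i+1}\cdots B_{k-1}$. By (5) they are equal, which proves the claim.

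*Step 3) Runs.* Independently of the pieces, divide the word into *stages* $j=0,1,\dots$. Stage $j$ lasts until it contains $K$ letters whose clock times are multiples of $2^j$. These letters are *ticks*. If stage $j\ge1$ is reached, then $L\ge(K-1)2^{j-1}$. For the stages $j\ge1$ that are reached, it follows that
$$2^j\le4L/K,\qquad\sum_jK2^j\le8L.\tag{6}$$

A piece is *special* if it contains a tick or is the last piece. There are at most $2K\Lambda$ special pieces. A *run* is a maximal sequence of consecutive nonspecial pieces. Each run lies in one stage $j\ge1$ and has fewer than $2^j$ letters. Each stage contains at most $K$ runs.

*Step 4) The machine.* The audit stores a matrix $V$ of floats, initially the identity for our product. During a run, it does the following for every row $x_0$ and lane $S$. It starts with $y=V(x_0,\cdot)$. At the end of each piece $i$ of the run, it sets the entries of $y$ outside lane $S$ to $-\infty$. It lets $a$ be the largest remaining entry, or $0$ if none is finite, and updates
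$$y\leftarrow\operatorname{fl}(y\tilde B_i-a).$$
Since the rows in a lane have equal supports, the new finite entries lie between $0$ and $D$ times the length of piece $i$.

At the first piece of the run, the audit stores $a$ as $\beta$ and reads a bet $\lambda\in\{0,1/K,\dots,1\}$. At each later piece of the run, it pays $\lambda a$ and forgets $a$. Let $\Sigma$ be the sum of the forgotten values. If the run has $\ell$ letters, then $0\le\Sigma\le D\ell$, and at the end of the run
$$y^*-\delta D\ell\le\beta+\Sigma+y\le y^*.\tag{7}$$
Here $y^*$ is the exact product of $V(x_0,\cdot)$ with the matrices $\tilde B_i$ of the run, each restricted to its rows in lane $S$.

At the end of a special piece $i$, the audit first closes the preceding run, if there is one. Suppose that this run lies in stage $j$. For each $(x_0,S)$, the audit reads a report $\hat\Sigma$, which is a float in $[0,D2^j]$, and pays $-\lambda\hat\Sigma$. A report out of range is read as $0$. It then replaces all entries of $V$ simultaneously by
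$$V'(x_0,x')=\max\Big\{\max_{x\to x'}V(x_0,x),\ \max_S\big[\beta+\hat\Sigma+y(x')\big]\Big\}.\tag{8}$$
In (8), $x\to x'$ means that $(x,x')$ is in the support of the product of the run, and $\beta,\hat\Sigma,y$ are those of $(x_0,S)$. Finally, whether or not there was a run, it sets $V\leftarrow\operatorname{fl}(V\tilde B_i)$. The output is the last value of $V$.

The first term in (8) makes the support exact. A run increases the largest entry by at most $D2^j+D\ell$, and a special piece increases it by at most $D$ times its length. By (6), all entries stay at most $9DL$. This proves (a).

*Step 5) The reporting rule.* Use the rule of $\mathsf V_{r+1}$ inside each piece, and report $\hat\Sigma=\operatorname{fl}(\Sigma)$. These reports depend only on the letters. Since finite entries are nonnegative, (7) and (8) give
$$\tilde A\le\tilde B_1\cdots\tilde B_k\le A.$$
A run contributes $\lambda(\Sigma-\hat\Sigma)\le\delta D\ell$ to the payment for each $(x_0,S)$. The new payments therefore total at most $d2^d\delta DL$, which proves (b).

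*Step 6) The betting rule.* Use the rule of $\mathsf V_{r+1}$ inside each piece. Fix $x_0$, $S$ and a stage $j\ge1$. Let $E_e=\Sigma-\hat\Sigma$ for the $e$th run of the stage, and pad this sequence with zeros to length $K$. Then $|E_e|\le D2^j$, and $E_e$ is known before the next bet is due.

For $K$ rounds, $n$ experts and gains in an interval of length $\Delta$, the exponential weights rule has regret at most $\Delta\sqrt{(K/2)\ln n}$ on every sequence [17, Theorem 2.2]. Take as experts the at most $K^2$ intervals $I\subseteq\{1,\dots,K\}$, including the empty one, with gains $E_e\mathbf 1\{e\in I\}$. Let $\lambda_e$ be the normalized weight of the intervals containing $e$, rounded to a multiple of $1/K$. Then
$$\sum_e\lambda_eE_e\ge\max_I\sum_{e\in I}E_e-3D2^jK\xi.\tag{9}$$

Fix a finite entry of $\tilde B_1\cdots\tilde B_k$, in row $x_0$, and a path attaining it. Follow the gap between the weight accumulated by the path and the corresponding entry of $V$. The gap starts at $0$ and changes as follows.

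- Over a run contained in one of the intervals of Step 2, it grows by at most $E_e+\delta D\ell$, by (7) and (8). Here $E_e$ belongs to row $x_0$ and the lane of that interval.
- There are fewer than $d$ other runs. Over each, the gap grows by at most $D\ell\le4DL/K$, by the first term in (8).
- Over a special piece, it grows by at most $9\delta DL$.

For each lane and stage, the terms $E_e$ that occur here form an interval. All maxima in (9) are nonnegative, so we may sum (9) over all rows, lanes and stages. By (6), the final gap exceeds the new payments by at most
$$\big(24d2^d\xi+\delta+4d/K+18\delta K\Lambda\big)DL=O(\xi CL).$$
Adding the bounds (c) for the individual pieces proves (c) for $\mathsf V_r$.

*Step 7) Size.* At each of the $2^d$ levels of the recursion, the audit stores $O(1)$ floats and bets, two stage indices and a tick count. It also stores the supports of the products of the current piece, the current run and the completed pieces. Hence it has $(K\Lambda)^{O(1)}$ states, and these determine the support of the product read so far. Each payment is a multiple of $1/K$ of magnitude $O(CT)$.

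The betting rule stores the audit state and, for each level, row and lane, the current $\Sigma$ and at most $K$ integers $E_e$. This takes $(K\Lambda)^{O(1)}$ bits. ∎
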